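# Non-Concave Network Utility Maximization in Connectionless Networks: A Fully Distributed Algorithm with an Optimal Guarantee for the Original Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hop-by-hop traffic allocation with non-concave utilities. The distributed algorithm of Wang et al. converges at rate $O(1/K)$ to the value of a convex relaxation, but its allocation can lose a constant fraction of the true utility. We give a distributed algorithm with a guarantee for the non-concave problem itself. After $K$ rounds of short messages between neighbors, it returns an exactly feasible allocation whose expected utility is at least $1-O(1/K)-O(\sqrt H/B)$ times the global optimum. Here $H$ is the hop count and $B$ is the number of utility steps that fit in a link. The first constant depends on local parameters and on the spread of the utilities, but not otherwise on the size of the network. The second is absolute, and we prove that its order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a local version of the recently proved Komlós theorem.

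## 1. INTRODUCTION

The quality of a video or voice stream improves in steps as its rate grows. Network utility maximization (NUM) [1] for such traffic therefore has a non-concave objective. In a large connectionless network, the problem must also be solved by nodes that know only their next hops.

Wang, Ashour, Lagoa, Aybat, Che and Duan [2] replace the problem by a moment relaxation and solve it with a distributed primal-dual algorithm, DPDA. Their main theorem bounds the constraint violation and the error in the *relaxed* objective by $\Theta_1/K$, where $\Theta_1$ depends on a saddle point of the whole network. It does not bound the utility that users receive. References [3, 4] also design distributed solvers for a relaxation. Faster rates are now available for conic problems under error bounds [5], but speed alone does not remove this limitation (see Section 5).

Several methods do give guarantees for the original problem. References [6, 7] use the Shapley–Folkman lemma, with a centralized step and an additive loss proportional to the number of links. Independent randomized rounding [8, 9] is easy to distribute, but its relative loss is of order $B^{-1/2}$, up to logarithms. Iterated rounding [10] loses $O(H/B)$ for packing programs and is sequential. Reference [11] obtains arbitrary accuracy for packing programs, using unbounded messages, unbounded local computation, and a number of rounds that grows with the network.

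More recently, Guo, Fang and Lu proved the Komlós conjecture [12] and gave a polynomial-time algorithm for it [13]; see also Bansal's exposition [14]. These results allow a central planner to round an allocation with an error of $O(\sqrt H)$ steps per link. The algorithm relies on a global spectral potential.

This paper attains the same accuracy in a fully distributed way, and shows that the resulting utility loss is optimal. Our rounding takes its strategy from [13, 14]: protect heavy and endangered rows, and control the others through an energy-corrected slack and a spectral bound. That strategy builds on [15, 16]. The new ingredients are a certificate for the spectral bound that is stored at the nodes, and a potential, made of local terms, with a constant fraction of negative curvature directions. The whole network can then make progress at once.

## 2. NOTATION

Let $\mathcal S$ be a set of $n$ sources, each with one flow. The next-hop tables of flow $s$ define an acyclic graph with link set $\mathcal L_s$, in which every link lies on a path from $s$ to its destination. Link $l$ has capacity $c_l$, shared by both directions, and $\mathcal I_l=\{s:l\in\mathcal L_s\}$. The rate of flow $s$ is $r_s\in[\xi_s,\zeta_s]$, where $\xi_s\ge0$, and its rate on link $l$ is $x_{s,l}$.

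In one *round*, adjacent nodes exchange $O(1)$ real numbers per flow on their link. The computations of a link are done at one of its endpoints. We write $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm.

## 3. PROBLEM FORMULATION

The problem is to maximize $\sum_sU_s(r_s)$ subject to $\xi_s\le r_s\le\zeta_s$, $x\ge0$, and

$$\sum_{s\in\mathcal I_l}x_{s,l}\le c_l,\qquad e_{s,b}:=\sum_{l\text{ out of }b}x_{s,l}-\sum_{l\text{ into }b}x_{s,l}-r_s\mathbf 1_{\{b=s\}}=0. \tag{1}$$

Conservation is imposed at every node $b$ of flow $s$ except its destination. Let $U^\star$ be the optimal value.

Each $U_s$ is nonnegative and upper semicontinuous. This covers step functions as well as the utilities $\sum_{j\le\ell}p_{s,j}r^{j/\ell}$ of [2]. We take $U_s$ to attain its maximum $u_s>0$ at $\zeta_s>0$, since lowering $\zeta_s$ to a maximizer does not change $U^\star$.

Let $\hat U_s$ be the concave envelope of $U_s$ on $[\xi_s,\zeta_s]$. It is nondecreasing. A *contact point* is a rate at which $U_s=\hat U_s$. These points form a closed set containing $\xi_s$ and $\zeta_s$, and $\hat U_s$ is affine across each gap of this set. The *step width* $\omega_s$ is the length of the longest gap.

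A link is *contested* if $\sum_{s\in\mathcal I_l}\zeta_s>c_l$. Other links cannot be overloaded. For contested links we assume

$$\bar c_l:=c_l-\sum_{s\in\mathcal I_l}\xi_s>0. \tag{2}$$

This is automatic when $\xi=0$, as in the simulations of [2], and it is strict feasibility for single-path flows. For multipath flows with positive minimum rates, it is stronger than the hypothesis of [2].

**Table I. Parameters.** The last two rows concern contested links only.

| Parameter | Requirement |
|---|---|
| $H$ | every route has at most $H$ links |
| $W$ | every flow may use at most $W$ links |
| $\Delta\ge\max\{2,W\}$ | every link may carry at most $\Delta$ flows |
| $\kappa$ | $n\max_su_s\le\kappa\sum_su_s$ |
| $\rho\ge1$ | $\sum_{s\in\mathcal I_l}\zeta_s\le\rho\bar c_l$ |
| $B$ | $\omega_s\le\bar c_l/B$ for all $s\in\mathcal I_l$ |

The nodes know $K$ and common values of $H,\Delta,\kappa,B$. Concave utilities allow $B=\infty$, and equal peak utilities allow $\kappa=1$. Each source can evaluate the proximal map of $-\hat U_s$ and find the contact points adjacent to a given rate. For the utilities of [2], these are algebraic problems whose size depends only on $\ell$.

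## 4. MAIN RESULTS

We first solve a relaxation with exact feasibility. We then move the rates to contact points, where the relaxed and true utilities agree.

### 4.1. NUM convex relaxation

Let $V^\star\ge U^\star$ be the optimal value when each $U_s$ is replaced by $\hat U_s$. A choice of splitting ratios at the nodes determines the fraction $\phi_{s,l}$ of flow $s$ that crosses link $l$. These fractions satisfy $0\le\phi_{s,l}\le1$ and $\sum_l\phi_{s,l}\le H$.

**Proposition 1.** *For every $N\ge1$, in $2N+O(W^2)$ rounds the nodes can compute rates $r'$ and splitting ratios such that $x_{s,l}=r'_s\phi_{s,l}$ is feasible and*

$$\sum_s\hat U_s(r'_s)\ge\Big(1-\frac{12\rho^2W^2}{N}\Big)V^\star .$$

*Proof.* See Appendix A. ∎

As in [2], the underlying iteration is that of Chambolle and Pock [17].

### 4.2. Local rounding

Regard the rows and columns of a matrix as processors. In one *exchange*, $O(1)$ numbers pass between row $l$ and column $s$ for each nonzero entry $a_{ls}$.

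**Proposition 2.** *There is an absolute constant $C_*$ with the following property. Let $A$ have $n$ columns, each of norm at most $1$, and at most $\Delta$ nonzero entries in each row and column, where $\Delta\ge2$. Let $p^0\in[0,1]^n$ and $0<\varepsilon\le1/2$. In $(\Delta+\ln(1/\varepsilon))^{O(1)}$ exchanges one can compute a random $\hat p\in[0,1]^n$ such that*

1. *$\mathbb E\hat p_s\ge p_s^0$ for every $s$;*
2. *every entry of $A(\hat p-p^0)$ is at most $C_*$, with certainty;*
3. *the expected number of $s$ with $0<\hat p_s<1$ is at most $\varepsilon n$.*

*Proof.* See Appendix B. ∎

The number of exchanges does not depend on the dimensions of $A$.

### 4.3. Algorithm DPDR

**Algorithm 1 (distributed primal-dual method with rounding).**

1. Compute $r'$ and $\phi$ by Proposition 1 with $N=\lfloor K/8\rfloor$. If $B=\infty$, return this allocation.
2. Put $\sigma=\min\{1,C_*\sqrt H/B\}$. Each source sets $r''_s=\xi_s+(1-\sigma)(r'_s-\xi_s)$.
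3. Each source writes $r''_s=r_s^-+p_s^0(r_s^+-r_s^-)$, where $r_s^-\le r''_s\le r_s^+$ are the nearest contact points. If they coincide, it takes $p_s^0=0$.
4. The sources and contested links apply Proposition 2 with $\varepsilon=1/(\kappa K)$ and
$$a_{ls}=\frac{B\,\phi_{s,l}\,(r_s^+-r_s^-)}{\sqrt H\,\bar c_l}.$$
5. Source $s$ sends at rate $r_s=r_s^+$ if $\hat p_s=1$, and at rate $r_s=r_s^-$ otherwise. The nodes keep their splitting ratios.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $K\ge K_0:=(\Delta+\ln\kappa)^C$, DPDR stops within $K$ rounds. Its output always satisfies the rate bounds and (1), and*

$$\mathbb E\sum_sU_s(r_s)\ \ge\ \Big(1-\frac{C\rho^2W^2}{K}-\frac{C\sqrt H}{B}\Big)V^\star . \tag{3}$$

*In particular, (3) holds with the non-concave optimum $U^\star$ in place of $V^\star$.*

*Proof.* See Appendix C. ∎

All messages travel along the routes of individual flows, and no network-wide sum or maximum is computed. The next theorem shows that the last term of (3) has the right order, even for centralized algorithms.

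**Theorem 2.** *There is an absolute constant $c>0$ such that, for all fixed integers $B\ge H\ge193$, it is NP-hard to distinguish*

$$U^\star=V^\star\qquad\text{from}\qquad U^\star\le(1-c\sqrt H/B)V^\star .$$

*This holds for single-path flows with $\rho=2$ and utilities of the form used in [2] with $\ell=2$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm always returns a feasible allocation of expected utility at least $(1-\frac c2\sqrt H/B)U^\star$.*

*Proof.* See Appendix D. ∎

**Remark 1.** For $K<K_0$, the sources can send at their minimum rates. Thus (3) holds for every $K\ge1$ after $C\rho^2W^2$ is replaced by $C\rho^2W^2+K_0$.

**Remark 2.** Instances of the second kind in Theorem 2 exist unconditionally. So the order $\sqrt H/B$ in (3), measured against $V^\star$, is optimal without any complexity assumption.

## 5. AN ILLUSTRATIVE EXAMPLE

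Let an even number $n$ of identical flows share one contested link of capacity $5n/6$, with

$$U(r)=(\sqrt{3r}-1)^2,\qquad 1/3\le r\le4/3 .$$

Giving half of the flows their maximum rate yields $U^\star=V^\star=n/2$.

With a symmetric start and equal step sizes, DPDA gives all flows the same rate. Every feasible limit then has utility at most $nU(5/6)<0.34n$. This is a loss of more than 32% for every $n$. Here $B=n/2$, while $H$, $W$ and $\rho$ are constant. Theorem 1 therefore gives a relative loss of $O(1/K+1/n)$ for $K\ge K_0$.

## 6. CONCLUSIONS AND DIRECTIONS FOR FUTURE RESEARCH

We have extended the distributed $O(1/K)$ guarantee from a relaxation to the true non-concave utility, with exact feasibility and an optimal residual term.

The result is theoretical. The constant $C_*$ and the exponent in $K_0$ are large, and no simulations are reported. It remains to reduce these constants, and to weaken (2) for multipath flows with minimum rates.

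## APPENDIX A. PROOF OF PROPOSITION 1

Symbols introduced in an appendix are local to it. Sums over links below run over contested links.

### A.1. Preliminary results

**Lemma 1** ([17, Theorem 1], after diagonal rescaling). *Let $\mathcal G(w,y)=f(w)+\langle y,Ew-d\rangle$ on a product of two boxes, with $f$ closed and convex. Put $\|w\|_\tau^2=\sum_jw_j^2/\tau_j$ and $\|y\|_\gamma^2=\sum_iy_i^2/\gamma_i$, and suppose $2|\langle y,Ew\rangle|\le\|w\|_\tau^2+\|y\|_\gamma^2$ for all $w,y$. Iterate over the boxes*

$$w^{k+1}=\arg\min_w\ \mathcal G(w,y^k)+\tfrac12\|w-w^k\|_\tau^2,$$
$$y^{k+1}=\arg\max_y\ \langle y,E(2w^{k+1}-w^k)-d\rangle-\tfrac12\|y-y^k\|_\gamma^2 .$$

*Then the averages of the first $N$ iterates satisfy, for all $w,y$ in the boxes,*

$$\mathcal G(\bar w,y)-\mathcal G(w,\bar y)\le\big(\|w-w^0\|_\tau^2+\|y-y^0\|_\gamma^2\big)/N .$$

Concavity and nonnegativity give

$$\hat U_s(\xi_s+t(r-\xi_s))\ge t\,\hat U_s(r),\qquad 0\le t\le1. \tag{4}$$

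The rates $\xi_s+(\zeta_s-\xi_s)/\rho$ are feasible under any routing. Hence

$$\sum_su_s\le\rho V^\star. \tag{5}$$

### A.2. Proof of Proposition 1

*The iteration.* Put

$$\pi_l=\frac1{\bar c_l}\sum_{s\in\mathcal I_l}u_s,\qquad \Pi_s=\frac{u_s}{\zeta_s}+\sum_{l\in\mathcal L_s}\pi_l .$$

Take $w=(r,x)$ with $r_s\in[\xi_s,\zeta_s]$ and $x_{s,l}\in[0,\zeta_s]$, and let $f=-\sum_s\hat U_s$. Let $Ew-d$ list the capacity residuals of contested links and the quantities $e_{s,b}$. Restrict their multipliers to $[0,\pi_l]$ and $[-\Pi_s,\Pi_s]$, and start from $y^0=0$.

Write $\hat w_j=\zeta_s$ for a coordinate of flow $s$, and let $\hat y_i$ be the bound on multiplier $i$. In the manner of [18], choose

$$\tau_j=\frac{\hat w_j}{\sum_i|E_{ij}|\hat y_i},\qquad\gamma_i=\frac{\hat y_i}{\sum_j|E_{ij}|\hat w_j}.$$

The hypothesis of Lemma 1 follows from $2|w_jy_i|\le w_j^2\hat y_i/\hat w_j+y_i^2\hat w_j/\hat y_i$. The updates separate by coordinate and take two rounds per iteration.

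Each squared norm in the conclusion of Lemma 1 is at most $\sum_{ij}|E_{ij}|\hat w_j\hat y_i$. A flow has at most $2W$ nonzero entries in conservation rows. By (5), this sum is therefore at most

$$3W\sum_s\zeta_s\Pi_s\le3W(1+\rho W)\sum_su_s\le6\rho^2W^2V^\star .$$

Take $w$ optimal for the relaxation, so that $\mathcal G(w,\bar y)\le-V^\star$, and maximize over $y$. With $\bar w=(\bar r,\bar x)$ and its residuals $\bar e_{s,b}$, we obtain

$$\sum_s\hat U_s(\bar r_s)-Z\ge\Big(1-\frac{12\rho^2W^2}N\Big)V^\star, \tag{6}$$

where $Z=\sum_l\pi_l(\sum_s\bar x_{s,l}-c_l)_++\sum_{s,b}\Pi_s|\bar e_{s,b}|$.

*Exact feasibility.* Each node splits flow $s$ in proportion to the outgoing values $\bar x_{s,l}$, and equally if they all vanish. Under these ratios, $\bar x_s$ is the flow generated by injecting $\bar r_s\mathbf 1_{\{b=s\}}+\bar e_{s,b}$ at each node $b$. By acyclicity, a unit injection puts at most one unit on any link. Hence

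$$|\bar x_{s,l}-\bar r_s\phi_{s,l}|\le\sum_b|\bar e_{s,b}| .$$

The overloads $o_l=(\sum_s\bar r_s\phi_{s,l}-c_l)_+$ thus satisfy $\sum_l\pi_lo_l\le Z$.

Put $q_l=\min\{1,o_l/\bar c_l\}$, with $q_l=0$ on uncontested links, and set

$$r'_s=\xi_s+\Big(1-\max_{l\in\mathcal L_s}q_l\Big)(\bar r_s-\xi_s).$$

If $q_l=1$, link $l$ is feasible by (2). If $0<q_l<1$, then $\sum_s\phi_{s,l}(\bar r_s-\xi_s)\ge\bar c_l$, so the load falls by at least $o_l$. By (4), the utility lost is at most $\sum_su_s\sum_{l\in\mathcal L_s}q_l\le\sum_l\pi_lo_l\le Z$. Now (6) proves the claim. Computing $\Pi$, $\phi$ and $r'$ takes $O(W^2)$ rounds. ∎

## APPENDIX B. PROOF OF PROPOSITION 2

### B.1. State and epochs

Fix

$$\beta=1200,\quad R=\beta^2,\quad C_0=\beta\sqrt{2R}+R^{1/4},\quad J=\lceil400\Delta\ln(1/\varepsilon)\rceil,\quad\theta=\frac1{2J}.$$

A number $\delta=J^{-O(1)}\le1/\Delta$ is chosen below. Put $b_{ls}=a_{ls}^2$. The state consists of:

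- a vector $p$, initially $p^0$;
- a set $S$ of live columns, initially all columns;
- for each row, a set $S_l\subseteq S$, initially $\{s:|a_{ls}|\ge1/\Delta\}$;
- numbers $\psi_{ls}$ for $s\in S_l$, initially $0$;
- for each row, a number $X_l$, initially $0$, which changes by $a_{ls}t$ whenever $p_s$ changes by $t$ while $s\in S_l$.

Define

$$\mu_l=\sum_{s\in S_l}b_{ls},\quad E_l=\sum_{s\in S_l}b_{ls}(2-p_s^2),\quad G_l=\sum_{s\in S_l}b_{ls}e^{-\psi_{ls}},\quad\lambda_s=\sum_{l:\,s\in S_l}b_{ls}e^{\psi_{ls}}.$$

Row $l$ is *heavy* if $\mu_l>R$ and *light* if $0<\mu_l\le R$. Put

$$f_l=\begin{cases}X_l+C_0&\text{if $l$ is heavy},\\ X_l+\beta\sqrt{E_l}+G_l^{1/4}&\text{otherwise}.\end{cases}$$

The *variables of column $s$* are $p_s$ and those $\psi_{ls}$ for which $l$ is light and $s\in S_l$. Only these ever move, so $\psi_{ls}=0$ in heavy rows. Column $s$ is *settled* if $p_s\le0$ or $p_s\ge1-\delta$.

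The procedure has $J$ epochs, each starting with a cleanup. First, settled columns leave $S$ and every $S_l$. Then each light row repeatedly discards from $S_l$ an index with $b_{ls}>\mu_l/R$, updating $\mu_l$ each time. Afterwards,

$$b_{ls}\le\mu_l/R\qquad(l\text{ light},\ s\in S_l). \tag{7}$$

The cleanup increases no $f_l$ and no $\lambda_s$. For a row that ceases to be heavy, this follows from the choice of $C_0$.

The sets then stay fixed for the epoch. Let $f_l^\circ$ be the starting value of $f_l$, and let $\lambda_s^\circ$ be the larger of $2$ and the starting value of $\lambda_s$. A row *trips* when $f_l\ge f_l^\circ+\theta$, and a column trips when $\lambda_s\ge\lambda_s^\circ+\theta$. A column is *paused* for the rest of the epoch once it settles, trips, or belongs to $S_l$ for a tripped row $l$.

Each step of the epoch moves only variables of unpaused columns, each by at most $\delta$. Thus $p_s\in[-\delta,1]$ throughout, and a tripped quantity stays constant until the epoch ends.

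We claim that $\delta$ can be chosen so that, at all times,

$$f_l\le C_0+1,\qquad\lambda_s\le3. \tag{8}$$

We always have $|X_l|\le2\Delta$, and $\Delta^{-2}\le b_{ls}\le1$ for $s\in S_l$. While (8) holds, light rows satisfy

$$e^{\psi_{ls}}\le3\Delta^2,\qquad e^{-\psi_{ls}}\le\Delta^2(C_0+1+2\Delta)^4,\qquad\mu_l\le E_l\le2\mu_l .$$

Hence the partial derivatives of $f_l$ and $\lambda_s$ of order at most three are bounded by $J^{O(1)}$, both at the current state and along the next step. Choose $\delta$ so that one step changes each of these functions by at most $\theta$. An epoch then raises $f_l$ and $\max\{2,\lambda_s\}$ by at most $2\theta=1/J$. Initially $f_l\le C_0$ and $\lambda_s\le1$, so (8) follows by induction.

Fix an epoch, condition on its starting state, and let $k=|S|\ge1$. Cauchy–Schwarz gives $\mu_l^2\le G_l\sum_{s\in S_l}b_{ls}e^{\psi_{ls}}$. By (8),

$$\sum_{l\text{ light}}\mu_l^2/G_l\le3k. \tag{9}$$

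Put $C_1=C_0+7$, $M=400(C_1+1)\Delta^4$ and $\chi(t)=t+M(t_+/\theta)^4$. The potential of the epoch is

$$F=-\sum_{s\in S}p_s^2+\sum_{l:\,S_l\ne\emptyset}\chi(f_l-f_l^\circ)+\sum_{s\in S}\chi(\lambda_s-\lambda_s^\circ).$$

Initially $F\le0$. There are at most $\Delta k$ nonempty rows, each with $f_l-f_l^\circ\ge-2\Delta-C_0-1$. Therefore

$$F\ge-C_1\Delta^2k+M\cdot(\text{number of trips}). \tag{10}$$

Let $D$ be the Hessian of $F$ in the variables of the unpaused columns. Let $g$ be its gradient in the same variables, with the $p$-coordinates replaced by zero.

### B.2. Preliminary results

**Lemma 2.** *Let $Q$ and $Q_0$ be positive semidefinite forms, with $Q_0$ diagonal and $\sum_sQ_{ss}/(Q_0)_{ss}\le t$, where $0/0=0$. For any $a>0$, we have $Q\le aQ_0$ on a subspace of codimension at most $t/a$.*

*Proof.* Neither form involves the coordinates with $(Q_0)_{ss}=0$. On the others, $Q_0^{-1/2}QQ_0^{-1/2}$ has trace at most $t$, so at most $t/a$ of its eigenvalues exceed $a$. ∎

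**Lemma 3.** *There is an absolute constant $c$ such that, whenever fewer than $k/(100\Delta)$ columns are paused, either $\|g\|^2\ge J^{-c}k$, or at least $k/2$ eigenvalues of $D$ are at most $-J^{-c}$.*

*Proof.* Put $y_l=\chi'(f_l-f_l^\circ)$ and $\nu_s=\chi'(\lambda_s-\lambda_s^\circ)$. Both lie in $[1,J^{O(1)}]$. By a *pair* we mean $(l,s)$ with $l$ light and $s\in S_l$. For each pair, $\partial F/\partial\psi_{ls}=m'_{ls}-m_{ls}$, where

$$m_{ls}=\tfrac14y_lG_l^{-3/4}b_{ls}e^{-\psi_{ls}}\ge J^{-O(1)},\qquad m'_{ls}=\nu_sb_{ls}e^{\psi_{ls}}.$$

Call an unpaused column *unbalanced* if $|m'_{ls}-m_{ls}|>m_{ls}/8$ for one of its pairs. If at least $k/(100\Delta)$ columns are unbalanced, the first alternative holds. Otherwise, at most $k/(50\Delta)$ columns are paused or unbalanced. Call these *exceptional*.

Let $T$ be the set of non-exceptional columns with $\lambda_s>2$. Heavy rows contribute at most $1$ to $\lambda_s$. So light rows contribute more than $1$ when $s\in T$.

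*Step 1: a family of directions.* Give functions on pairs the inner product $\langle v,v'\rangle_m=\sum m_{ls}v_{ls}v'_{ls}$. A function of $l$ alone, or of $s$ alone, is also regarded as a function on pairs. Write $m_l=\sum_sm_{ls}=y_lG_l^{1/4}/4$ and $m_s=\sum_lm_{ls}$. For a pair, put

$$c_{ls}=\frac{\partial f_l}{\partial p_s}=a_{ls}-\frac{\beta b_{ls}p_s}{\sqrt{E_l}} .$$

By (7) and $R=\beta^2$, we have $|c_{ls}|\le2|a_{ls}|$.

For $h\in\mathbb R^S$ and $\gamma\in\mathbb R^T$, extended by zero, define

$$\alpha_l=4G_l^{-1/4}\sum_{s\in S_l}c_{ls}h_s,\qquad\bar\gamma_l=\frac1{m_l}\sum_{s\in S_l}m_{ls}\gamma_s,\qquad v_{ls}=\alpha_l+\gamma_s-\bar\gamma_l .$$

We move $(p,\psi)$ in the direction $(h,v)$. The derivative of $G_l^{1/4}$ is then $-\frac14G_l^{1/4}\alpha_l$. Hence the derivative of $f_l$ vanishes for every light row.

*Step 2: linear restrictions.* Define, with sums over light rows,

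$$Q(h)=\sum_l\frac{y_l}{\sqrt{\mu_l}}\Big(\sum_{s\in S_l}c_{ls}h_s\Big)^2,\qquad Q_0(h)=\sum_l\frac{y_l}{\sqrt{\mu_l}}\sum_{s\in S_l}b_{ls}h_s^2 .$$

We restrict $(h,\gamma)$ to a subspace on which the following six conditions hold.

(a) $\sum_{s\in S_l}a_{ls}h_s=0$ for heavy rows. Since $\sum_l\mu_l\le k$, this costs at most $k/R$ dimensions.

(b) $\alpha_l=0$ for light rows with $G_l<\mu_l^2/81$. By (9), this costs at most $k/27$.

(c) For each exceptional $s$, $h_s=0$ and $v_{ls}=0$ on all its pairs. This costs at most $k/25$.

(d) $\sum_lm'_{ls}v_{ls}=0$ for $s\in T$. This costs at most $|T|$.

(e) $Q(h)\le16Q_0(h)$. Since $Q_{ss}\le4(Q_0)_{ss}$, Lemma 2 shows that this costs at most $k/4$.

(f) $\|\bar\gamma\|_m\le\frac12\|\gamma\|_m$. This costs at most $16k/R$.

To verify the last count, take $s\in T$. It is not unbalanced, and its light rows contribute more than $1$ to $\lambda_s$. Hence $m_{ls}/m_s\le\frac97b_{ls}e^{\psi_{ls}}$. Also $m_{ls}/m_l=b_{ls}e^{-\psi_{ls}}/G_l$. The exponentials cancel in the product, so (7) and (9) give

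$$\sum_{s\in T}\sum_l\frac{m_{ls}^2}{m_lm_s}\le\frac97\sum_{\text{pairs}}\frac{b_{ls}^2}{G_l}\le\frac9{7R}\sum_{l\text{ light}}\frac{\mu_l^2}{G_l}\le\frac{4k}R .$$

Now apply Lemma 2 to the forms $\|\bar\gamma\|_m^2$ and $\|\gamma\|_m^2$ with $a=1/4$.

We started with $k+|T|$ dimensions, so at least $k/2$ remain.

*Step 3: the size of $v$.* Multiply (d) by $\gamma_s$ and sum over $T$. Since $|m'_{ls}-m_{ls}|\le m_{ls}/8$ there, we get $|\langle\gamma,v\rangle_m|\le\frac18\|\gamma\|_m\|v\|_m$.

The function $\bar\gamma$ is the orthogonal projection of $\gamma$ onto the functions of $l$. Thus

$$\langle\gamma,v\rangle_m=\langle\bar\gamma,\alpha\rangle_m+\|\gamma\|_m^2-\|\bar\gamma\|_m^2,\qquad\|v\|_m^2=\|\alpha\|_m^2+\|\gamma-\bar\gamma\|_m^2 .$$

Using (f), we obtain

$$\tfrac34\|\gamma\|_m^2\le\tfrac12\|\gamma\|_m\|\alpha\|_m+\tfrac18\|\gamma\|_m\big(\|\alpha\|_m+\|\gamma\|_m\big),$$

and so $\|\gamma\|_m\le\|\alpha\|_m$.

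Next, $m_l\alpha_l^2=4y_lG_l^{-1/4}(\sum_sc_{ls}h_s)^2$. By (b), $G_l^{-1/4}\le3/\sqrt{\mu_l}$ whenever $\alpha_l\ne0$. With (e), this gives

$$\|v\|_m^2\le2\|\alpha\|_m^2\le24\,Q(h)\le384\,Q_0(h). \tag{11}$$

In particular, $h=0$ forces $\gamma=0$, and $\|v\|\le J^{O(1)}\|h\|$.

*Step 4: curvature.* All terms containing $\chi''$ vanish in the direction $(h,v)$. For rows, this follows from Step 1 and (a). For columns with $\lambda_s>2$, it follows from (c) and (d). For the other columns, $\chi''=0$.

Write $\partial^2$ for the second derivative in this direction. Concavity of the roots gives

$$\partial^2\sqrt{E_l}\le-\frac{\sum_{s\in S_l}b_{ls}h_s^2}{\sqrt{2\mu_l}},\qquad y_l\,\partial^2G_l^{1/4}\le\sum_{s\in S_l}m_{ls}v_{ls}^2 .$$

By (c), we also have $\sum_s\nu_s\partial^2\lambda_s=\sum m'_{ls}v_{ls}^2\le\frac98\|v\|_m^2$. Hence

$$\partial^2F\le-2\|h\|^2-\frac\beta{\sqrt2}Q_0(h)+\frac{17}8\|v\|_m^2\le-2\|h\|^2,$$

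where we used (11) and $816<\beta/\sqrt2$.

By (c), these directions move no paused column. They form a subspace of dimension at least $k/2$, on which $\partial^2F\le-J^{-O(1)}\|(h,v)\|^2$. The min–max principle completes the proof. ∎

### B.3. Proof of Proposition 2

*The step.* The partial derivatives of $F$ of orders one to three are bounded by $J^{O(1)}$, and each variable shares a term of $F$ with at most $\Delta^{O(1)}$ others. We can therefore choose a sufficiently large fixed power $L$ of $J$ such that:

- $L\ge\max\{J^c,\ 1/\delta,\ 2\Delta,\ C_1\Delta^2+1\}$, with $c$ from Lemma 3;
- $\|g\|_\infty\le L$ and $\|D\|\le L$;
- the second-order Taylor remainder of $F$ for a step $d$ is at most $L\sum_i|d_i|^3$.

Let $P$ be a polynomial with $0\le P\le1$ on $[-L,L]$, $P\ge1/2$ on $[-L,-1/L]$, and $P\le L^{-5}$ on $[0,L]$. One may take the Bernstein polynomial of degree $L^{14}$ for the function that equals $1$ up to $-1/L$, equals $0$ from $0$ on, and is linear in between.

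Put $\eta=L^{-8}$. An epoch has $32L^2/\eta^2$ steps. In each step, draw a vector $\varsigma$ of independent uniform signs, put $z=P(D)\varsigma$, and move the unpaused variables by

$$d=\operatorname{clip}(\eta z)-\eta^2g .$$

Here clip truncates each coordinate to $[-\delta/2,\delta/2]$. Thus $\|d\|_\infty\le\delta$, and $\mathbb Ed=-\eta^2g$ by symmetry. In particular, $p$ is a martingale.

Each term of $F$ belongs to one row or one column. So computing $g$, or multiplying a vector by $D$, takes $O(1)$ exchanges. The whole procedure takes $J^{O(1)}$ exchanges.

*Progress in one step.* Since $\|P(D)\|\le1$, we have $\mathbb Ez_i^2\le1$ and $\mathbb Ez_i^4\le3$. From $|\operatorname{clip}(t)-t|\le2Lt^2$ we get $\mathbb E(d_i-\eta z_i)^2\le25L^2\eta^4$. Also $\mathbb E|d_i|^3=O(\eta^3)$, and there are at most $Lk$ variables. Given the current state, the expected change of $F$ is therefore at most

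$$-\eta^2\|g\|^2+\tfrac12\eta^2\operatorname{tr}\big(DP(D)^2\big)+O(L^3\eta^3k).$$

Positive eigenvalues contribute at most $L^{-8}k$ to the trace. Let $\mathcal E$ be the event that fewer than $k/(100\Delta)$ columns are paused. By Lemma 3, the expected change is at most

$$\eta^2k\Big(L^{-4}-\frac{\mathbf 1_{\mathcal E}}{16L}\Big).$$

*Progress in one epoch.* Let $q$ be the probability that $\mathcal E$ holds at the end of the epoch, in which case it has held throughout. Summing over the steps gives $\mathbb EF\le k-2Lkq$ at the end. By (10),

$$2Lkq+M\,\mathbb E(\text{number of trips})\le(C_1\Delta^2+1)k .$$

Thus $q\le1/2$, so the expected number of paused columns is at least $k/(200\Delta)$. The expected number of trips is at most $k/(400\Delta^2)$, and each trip pauses at most $\Delta$ columns. Hence at least $k/(400\Delta)$ columns settle in expectation.

After $J$ epochs, the expected number of unsettled columns is at most $n(1-1/(400\Delta))^J\le\varepsilon n$.

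*Output.* Set $\hat p_s=0$ if $p_s\le0$, $\hat p_s=1$ if $p_s\ge1-\delta$, and $\hat p_s=p_s$ otherwise. Then $0\le\hat p_s-p_s\le\delta$, and claims 1 and 3 follow.

For claim 2, fix a row $l$. The entries initially excluded from $S_l$ have total absolute value at most $1$. An entry discarded from a light row of current mass $\mu$ satisfies

$$|a_{ls}|\le\sqrt R\,b_{ls}/\sqrt\mu\le2\sqrt R\big(\sqrt\mu-\sqrt{\mu-b_{ls}}\big).$$

By telescoping, these entries have total absolute value at most $2R$. Settled columns never move again. Using $X_l\le f_l$ and (8),

$$(A(\hat p-p^0))_l\le X_l+2(1+2R)+\Delta\delta\le C_0+4R+4=:C_* .\qquad∎$$

## APPENDIX C. PROOF OF THEOREM 1

If $B=\infty$, then $U_s=\hat U_s$ and Proposition 1 suffices. Assume $B<\infty$. In step 4, $0\le a_{ls}\le\phi_{s,l}/\sqrt H$. Hence $\sum_la_{ls}^2\le\sum_l\phi_{s,l}/H\le1$, and Proposition 2 applies.

*Rounds.* A source can exchange $O(1)$ numbers with each of its links in $O(W^2)$ rounds, along a spanning tree of its routing graph. All sources do this simultaneously. The total number of rounds is at most $K/4+(\Delta+\ln\kappa+\ln K)^{O(1)}$. This is at most $K$ when $K\ge K_0$ and $C$ is large enough.

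*Feasibility.* The rate bounds and conservation hold by construction. If $\sigma=1$, every source sends $\xi_s$ and (2) applies. Otherwise, the load of $r''$ on a contested link is at most

$$(1-\sigma)c_l+\sigma(c_l-\bar c_l)=c_l-\sigma\bar c_l .$$

By Proposition 2, replacing $p^0$ by $\hat p$ adds at most $C_*\sqrt H\,\bar c_l/B=\sigma\bar c_l$. Step 5 rounds the remaining fractional coordinates down, which cannot increase a load.

*Utility.* The envelope $\hat U_s$ is nondecreasing and affine on $[r_s^-,r_s^+]$, and it equals $U_s$ at both ends. Rounding down a fractional coordinate costs at most $u_s$. Proposition 2, (4) and (5) now give

$$\mathbb E\sum_sU_s(r_s)\ge\sum_s\hat U_s(r''_s)-\varepsilon n\max_su_s\ge(1-\sigma)\sum_s\hat U_s(r'_s)-\frac{\rho V^\star}K .$$

Proposition 1 yields (3). ∎

## APPENDIX D. PROOF OF THEOREM 2

We amplify a constant gap by a matrix of large discrepancy. This idea is due to Charikar, Newman and Nikolov [19].

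### D.1. Preliminary results

Feige [20] proves the following for some absolute $\gamma>0$. Among 3-CNF formulas with three distinct variables per clause and exactly five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

Given such a formula, introduce one unknown per literal and two slack unknowns per clause. Require complementary literals to sum to $1$. Require the three literals and two slacks of each clause to sum to $3$. This gives a system $Tz=b$ of $m$ equations with a $0/1$ matrix. Each equation has at most five unknowns, and unknown $v$ occurs in $d_v\in[1,6]$ equations.

A satisfiable formula gives a $0/1$ solution. There are $5m/8$ clauses, and each violated equation accounts for at most five violated clauses. So in the other case,

$$\|Tz-b\|_1\ge\gamma m/8\quad\text{for every $0/1$ vector }z. \tag{12}$$

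In both cases, setting the literals to $1/2$ and the slacks to $3/4$ solves the system.

The next lemma is a standard Kashin-type estimate.

**Lemma 4.** *For each $k\ge1$, there is $G\in\{0,1\}^{32k\times k}$ with $16k$ ones per column and $\|Gy\|_1\ge\sqrt k\,\|y\|_1$ for all $y$.*

*Proof.* Let $\Sigma$ be a $16k\times k$ matrix of independent uniform signs, with rows $\Sigma_i$. Khintchine's inequality gives $\mathbb E\|\Sigma y\|_1\ge16k/\sqrt3>9k$ for unit $y$. Symmetrization and contraction [21], with further independent signs $\epsilon_i$, give

$$\mathbb E\sup_{\|y\|=1}\big(\mathbb E\|\Sigma y\|_1-\|\Sigma y\|_1\big)\le2\,\mathbb E\Big\|\sum_i\epsilon_i\Sigma_i\Big\|\le8k .$$

Hence some $\Sigma$ satisfies $\|\Sigma y\|_1\ge k\|y\|\ge\sqrt k\|y\|_1$ for all $y$. Stack its positive and negative parts to obtain $G$. ∎

### D.2. Proof of Theorem 2

Put $k=\lfloor H/193\rfloor$. This is a constant, so $G$ can be built into the reduction. Create a link $(i,e)$ for each row $i$ of $G$ and each equation $e$.

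For each $j\le k$ and each unknown $v$, create a flow through the links with $G_{ij}T_{ev}=1$. There are $n_v=16kd_v\le96k$ such links. Joining them to each other and to the endpoints by uncontested links gives a path of at most $H$ links. The rate of this flow is $1/3+z^j_v$ with $z_v^j\in[0,1]$, and its utility is $n_vf(z^j_v)$, where

$$f(z)=(\sqrt{1+3z}-1)^2 .$$

The function $f$ is convex, with $f(0)=0$, $f(1)=1$ and $f(1/2)<3/8$. Hence its concave envelope is $z$, and $z-f(z)\ge\frac14\min\{z,1-z\}$.

Each link $(i,e)$ also carries one flow of its own, with utility $2r$ on $[0,B]$. Choose its capacity so that $\bar c_{(i,e)}=B+b_e\sum_jG_{ij}$. At most $5k$ flows of the first kind use the link. So Table I holds with the given $H$ and $B$ and with $\rho=2$.

Put $D_{ie}=\sum_jG_{ij}(Tz^j-b)_e$. The link's own flow has rate at most $B-(D_{ie})_+$. Also $\sum_{j,v}n_vz_v^j=\sum_{i,e}(D_{ie}+b_e\sum_jG_{ij})$. The total utility is therefore at most

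$$V_0-\sum_{i,e}|D_{ie}|-\sum_{j,v}n_v\big(z_v^j-f(z_v^j)\big), \tag{13}$$

where $V_0=\sum_{i,e}(2B+b_e\sum_jG_{ij})\le96kmB$. This bound is attained when $D=0$.

For the relaxation, the last sum in (13) is absent, and the fractional solution shows that $V^\star=V_0$. If the formula is satisfiable, a $0/1$ solution gives $U^\star=V_0$.

In the other case, let $\hat z^j$ be a nearest $0/1$ vector to $z^j$. By Lemma 4 and (12), the loss in (13) is at least

$$\sqrt k\sum_j\|Tz^j-b\|_1+4k\sum_{j,v}d_v|z_v^j-\hat z_v^j|\ \ge\ \sqrt k\sum_j\|T\hat z^j-b\|_1\ \ge\ \frac{\gamma mk^{3/2}}8 .$$

Dividing by $V_0$ gives a relative loss of at least $\gamma\sqrt k/(768B)\ge c\sqrt H/B$.

Finally, suppose an algorithm has expected relative loss at most $\frac c2\sqrt H/B$. By Markov's inequality, on a satisfiable instance its utility exceeds $(1-\frac{3c}4\sqrt H/B)V_0$ with probability at least $1/3$. On an instance of the other kind it never does. Repetition then places NP in BPP. ∎
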